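# Meta-Kriging at the Full-Data Rate: Minimax Concentration of Meta-Posteriors with Corrupted Subsets

Claude

*Autonomous unpublished manuscript*

## 1 Part A: Posterior Concentration of Meta-Posteriors at the Full-Data Rate

This paper concerns meta-kriging (Guhaniyogi and Banerjee, 2018) under two priors for the spatial surface. One is a Gaussian process with Matérn covariance of smoothness $\nu$. The other is its tapered version, which has a compactly supported correlation function (CSC). Meta-kriging splits $N$ observations into $K$ subsets of size $n$ and returns the geometric median of the subset posteriors.

Theorems 1.2–1.4 in the Web Appendix of that article, which build on van der Vaart and van Zanten (2011) and Minsker et al. (2014), treat a $\chi$-smooth surface on $[0,1]^2$ with $\min(\nu,\chi)>1$. They give the radius $\epsilon_n=n^{-\min(\nu,\chi)/(2\nu+2)}$, and bound the probability of an error larger than $\epsilon$ by a quantity of the form $(C\epsilon_n/\epsilon)^{cK}$. This radius is that of a single subset. The full-data rate, which is $N^{-\chi/(2\chi+d)}$ in dimension $d$, has been reached exactly or nearly by averaging tempered subset posteriors (Guhaniyogi et al., 2017; Szabó and van Zanten, 2019; Hadji et al., 2022). Averaging gives up the robustness of the median, since one faulty subset can move an average arbitrarily far.

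We obtain the full-data rate and robustness together, and determine exactly how much robustness is possible. There are three steps. First, we sharpen the tail bound for the original meta posterior and show that no mixture of subset posteriors improves on the subset rate. Second, we construct a *filtered meta posterior* in polynomial time. Over a wide range of $K$, and with $q$ subsets corrupted, its error is of order
$$N^{-\chi/(2\chi+d)}+q/\sqrt{NK}+\sqrt{t/N}$$
with probability $1-e^{-t}$. It does not need to know $\chi$, $q$ or $t$. Third, we find the minimax radius up to constants for every $K$ from $1$ to $N$. This proves that the bound above is optimal, and identifies one further term that matters when the subsets are small.

### 1.0.1 Notations

The domain is $[0,1]^d$ and $N=nK$. Subset $k$ consists of pairs $(s_{ki},y_{ki})$, $i\le n$. We assume the following.

(a) The locations are independent with a density $h$ satisfying $0<h_-\le h\le h_+<\infty$. The bound $h_-$ is known, but $h$ is not.

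(b) $y_{ki}=w_0(s_{ki})+\varepsilon_{ki}$, where the errors are independent $N(0,1)$ variables, independent of the locations.

Unless stated otherwise, $c,C$ are positive constants that depend only on $d,h_\pm$ and on the quantities $\kappa,\chi,L,\alpha$ introduced below.

**Smoothness of the prior and of the true surface:**

The Hölder ball $H^\chi(L)$ consists of the functions whose derivatives up to order $\lceil\chi\rceil-1$ are bounded by $L$, those of the highest order being Hölder continuous with exponent $\chi-\lceil\chi\rceil+1$ and constant $L$. We assume $w_0\in H^\chi(L)$, with no additional Sobolev condition.

Put $m=\nu+d/2$ with $\nu>0$. Of the prior covariance $\kappa$ we require only that its reproducing kernel Hilbert space $\mathcal H$ be the Sobolev space $S^m[0,1]^d$, with an equivalent norm. By Lemma 1.5 this covers the Matérn kernel. It also covers the CSC prior when the spectral density of the taper satisfies
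$$0\le f_{tap}(u)\le C(1+\|u\|^2)^{-m}.\tag{1}$$
This is weaker than the taper condition of Furrer et al. (2006).

**Distance to the true surface:**

Let $\|\cdot\|_2$ be the $L_2$ norm for Lebesgue measure, which is equivalent to the one for $h$. The Wasserstein distance $W_1$ between a distribution $\pi$ and the point mass at $w_0$ is
$$d_W(\pi,w_0)=\int\|w-w_0\|_2\,\pi(dw).$$

**Subset posteriors:**

For $\gamma,\lambda>0$, let $p_k^{\gamma,\lambda}$ be the posterior from subset $k$ when the prior covariance is $\kappa/(\gamma n\lambda)$ and the likelihood is raised to the power $\gamma$. It is Gaussian, and its mean is the kriging predictor
$$\hat w_k^\lambda=\arg\min_{f\in\mathcal H}\ \frac1n\sum_i\{y_{ki}-f(s_{ki})\}^2+\lambda\|f\|_{\mathcal H}^2 .$$
The ordinary subset posterior is $p_k=p_k^{1,1/n}$. The choice $\gamma=K$ is the tempering of Minsker et al. (2014).

A number $b\in\{1,1/2,1/4,\dots\}$ is called dyadic. A subset is *$b$-regular* if each of the $b^{-d}$ grid cubes of side $b$ contains at least $h_-nb^d/2$ of its locations. Every subset is $1$-regular, and regularity at $b$ implies regularity at larger dyadic values. Let $b_k$ be the smallest $b$ at which subset $k$ is regular. The Chernoff bound gives
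$$P(b_k>b)\le b^{-d}\exp(-h_-nb^d/8).\tag{2}$$

**Framework:**

Fix $\alpha\in(0,1/2)$. An unknown set $B$ of at most $q\le\alpha K$ subsets is corrupted. The set $B$ is chosen before the data are drawn. The reports of its members are arbitrary and may depend on $w_0$, on all the data and on all other reports. The remaining subsets are called honest. The setting of Guhaniyogi and Banerjee (2018) is $d=2$, $q=0$.

### 1.1 Results

We start with the original meta posterior. Let $\varrho$ be a metric on distributions with $\varrho\le W_1$. Examples are $W_1$ itself and, after scaling, the Gaussian kernel embedding distance. Let $\pi^*$ minimize $\sum_k\varrho(\pi,p_k)$ over mixtures $\pi$ of $p_1,\dots,p_K$.

**Theorem 1.1** *Let $q=0$, $\nu,\chi>0$ and $\epsilon_n=n^{-\min(\nu,\chi)/(2\nu+d)}$. For $n\ge C$, every $K$ and every $\epsilon\ge C\epsilon_n$,*
$$P_{w_0}[d_W(p_k,w_0)>\epsilon]\le\exp\{-cn\min(\epsilon^2,n^{-d/(2\nu+d)})\},$$
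$$P_{w_0}[\varrho(\pi^*,\delta_{w_0})>7\epsilon]\le\exp\{-cN\min(\epsilon^2,n^{-d/(2\nu+d)})\}.$$

**Remark:** At $\epsilon=C\epsilon_n$ the earlier bound is $e^{-cK}$, and Theorem 1.1 multiplies its exponent by a positive power of $n$. The theorem covers the exponential kernel, and the CSC prior for every $\nu$. The earlier CSC argument uses a lemma proved only for $\nu<1$. For a single posterior, the rate $\epsilon_n$ without a lower bound on the smoothness was obtained by Rosa (2025), as a statement of convergence in probability.

The next result shows that neither tempering nor a better choice of mixture weights can give the full-data rate.

**Theorem 1.2** *Let $q=0$, and let $\tilde p_k$ be any distribution computed from subset $k$ alone. There is $w_0\in H^\chi(L)$ such that, with probability at least $1-K\exp(-cn^{d/(2\chi+d)})$, every mixture $\pi$ of $\tilde p_1,\dots,\tilde p_K$ satisfies $d_W(\pi,w_0)\ge cn^{-\chi/(2\chi+d)}$.*

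We therefore combine the locations and the spreads of the subset posteriors separately. A geometric median is a poor choice for the locations, because its error under contamination can grow as the square root of the dimension (Lai et al., 2016). We use a version of the multi-directional filter of Diakonikolas et al. (2018, 2023).

**The filter:**

The input is $X_1,\dots,X_K\in\mathbb R^D$ and a number $\tau\ge D$. Put $\rho=\sqrt{\tau/K}$ and $\ell=\lceil\log(e+1/\rho)\rceil$. Let $A$ be the constant of Lemma 1.8. Start from weights $\omega_k=1$ and repeat the following steps.

1. Compute the weighted mean $\mu$ and the matrix $S=\sum_k\omega_k(X_k-\mu)(X_k-\mu)'$. Let $P$ project onto the leading $\min(\ell,D)$ eigenvectors of $S$.
2. Take a $1/2$-net $\mathcal N$, of size at most $C^\ell$, of the unit sphere in the range of $P$. Choose $a$ in that range to minimize $\max_{v\in\mathcal N}|\langle v,a\rangle-\operatorname{med}_k\langle v,X_k\rangle|$. These medians are unweighted.
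3. Put $z_k=\|PX_k-a\|^2$ if this exceeds $A(\ell+\rho^2)$, and $z_k=0$ otherwise.
4. If $\sum_k\omega_kz_k\le4A\ell K(\rho+\rho^2)$, return $a+(I-P)\mu$. Otherwise multiply each $\omega_k$ by $1-z_k/z_{\max}$, where $z_{\max}=\max\{z_k:\omega_k>0\}$. If no weight remains, return $0$.

Each pass that does not stop sets a weight to zero. Step 2 is a linear program whose size is polynomial in $K$, since $\rho\ge K^{-1/2}$.

**The filtered meta posterior:**

Let $V(b)$ be the space of functions that are polynomials of degree less than $m$ on each grid cube of side $b$. Its dimension is $D_0b^{-d}$ for a constant $D_0$. Let $b_0$ be the smallest dyadic number that is at least $n^{-1/d}$. Define
$$\tau_j=D_02^{jd},\qquad r_j=\sqrt{\tau_j/N},\qquad V_j=V(\max(2^{-j},b_0)),\qquad 0\le j\le J,$$
where $J$ is the first index with $\tau_J\ge N^2$. Let $\Pi_j$ be the orthogonal projection onto $V_j$, and identify $V_j$ with a Euclidean space through an orthonormal basis. The constants $\sigma$ and $C_1$ below are those of Lemmas 1.7 and 1.8. They depend only on $d,\kappa,h_-,\alpha$.

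(i) At level $j$, subset $k$ sets $b_{kj}=\max(2^{-j},b_k)$ and $\lambda=b_{kj}^{2m}$, and computes $p_k^{K,\lambda}$. It reports the posterior covariance matrix $\Gamma_{kj}$ of $\Pi_jw$ and the vector
$$X_{kj}=\frac{\sqrt n}{\sigma}\,\Pi_j\hat w_k^\lambda+\zeta_{kj}.$$
Here $\zeta_{kj}$ is fresh centered Gaussian noise, with covariance chosen so that $X_{kj}$ has identity covariance given the locations. Lemma 1.7 shows that this is possible. The choice depends only on the locations.

(ii) Let $\tilde w_j$ be $\sigma/\sqrt n$ times the output of the filter applied to $X_{1j},\dots,X_{Kj}$ and $\tau_j$.

(iii) Put $\Lambda=\sigma(C_1+1)$. Following Lepski (1990), let $\hat\jmath$ be the smallest $j$ such that $\|\tilde w_j-\tilde w_i\|_2\le2\Lambda r_i$ for all $j<i\le J$.

(iv) Among the reported covariance matrices $\Gamma_{k\hat\jmath}$, let $\Gamma$ have the $\lceil K/2\rceil$-th smallest trace. The filtered meta posterior is $\pi^F=N(\tilde w_{\hat\jmath},\Gamma)$.

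The construction uses $O(\log N)$ kriging fits per subset and one round of communication. The combination step takes time polynomial in $K$ and $n$. Our main result is the following.

**Theorem 1.3** *Let $0<\chi<\nu+d/2$, $w_0\in H^\chi(L)$ and $N\ge C$. For every $K$, every $q\le\alpha K$ and every $1\le t\le N$, with probability at least $1-e^{-t}$,*
$$d_W(\pi^F,w_0)\le C\left[N^{-\frac{\chi}{2\chi+d}}+\frac q{\sqrt{NK}}+\sqrt{\frac tN}+\left(\frac{\log(en)}n+\frac tN\right)^{\chi/d}\right].\tag{3}$$
*The construction of $\pi^F$ does not involve $\chi$, $L$, $q$ or $t$.*

**Remark:** Suppose that $K\le N^{2\chi/(2\chi+d)}/\log N$. The last term of (3) can then be dropped if $\chi\ge d/2$, and for any $\chi$ if $t\le N^{2\chi/(2\chi+d)}$. For $\chi\ge d/2$ this gives
$$P_{w_0}[d_W(\pi^F,w_0)>\epsilon]\le e^{-cN\epsilon^2}\qquad\text{for }\ C\left(N^{-\frac\chi{2\chi+d}}+\frac q{\sqrt{NK}}\right)\le\epsilon\le1 .$$
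The full-data rate thus survives $\min\{\alpha K,(KN^{d/(2\chi+d)})^{1/2}\}$ corrupted subsets. For example, take $d=2$, $\nu=\chi=2$ and $K=N^{1/3}$. The original meta posterior has worst-case radius $N^{-2/9}$ on clean data. The filtered one has radius $N^{-1/3}$ even when 49% of the subsets are corrupted.

For comparison, the result of Hadji et al. (2022) for polynomially decaying eigenvalues assumes $q=0$, known $\chi\ge3d/2$, bounded eigenfunctions and $K=o(N^{(2\chi-3d)/(4\chi)})$. Aggregation of Gaussian process predictions from corrupted agents was also studied by Zhang et al. (2022), for streaming data.

It remains to ask what any method can achieve. Let $\epsilon^*(N,K,q,t)$ be the infimum of those $\epsilon$ for which some procedure returns a distribution $\pi$ with $P_{w_0}[d_W(\pi,w_0)>\epsilon]\le e^{-t}$, for all $w_0\in H^\chi(L)$ and all corruptions of at most $q$ subsets. The procedure may be randomized and may ask each subset for all of its data.

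**Theorem 1.4** *For every $\chi>0$, all $n,K\ge1$, every integer $0\le q\le\alpha K$ and every $3\le t\le N$, we have $cr^*\le\epsilon^*(N,K,q,t)\le Cr^*$, where*
$$r^*=N^{-\frac\chi{2\chi+d}}+\frac q{\sqrt{NK}}+\sqrt{\frac tN}+\left(\frac qN\right)^{\frac{2\chi+d}{2\chi+2d}}.\tag{4}$$
*The upper bound is attained by a vote among the ordinary subset posteriors that does not depend on $q$ or $t$. It holds even if $B$ is chosen after the data are seen.*

**Remark:** Theorem 1.4 shows that $\pi^F$ is minimax, with no logarithmic loss, whenever the last term of (3) can be dropped. Besides the range above, this includes every $K$ when $\chi>d/2$ and a fixed fraction of the subsets is corrupted.

The second term of (4) is known from finite-dimensional problems with corrupted batches (Qiao and Valiant, 2018; Yin et al., 2018). The fourth comes from spatial features so narrow that most subsets have no location inside them. It exceeds the second exactly when $0<q/K<n^{-\chi/d}$. For $n=1$ and $\chi=1$, Zhao and Wan (2023) obtained the first and fourth terms up to logarithms, under sub-exponential noise. Li and Neykov (2026) also study the corruption of single observations, over general function classes. We know of no earlier determination of the rate for general $n$.

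The vote in Theorem 1.4 needs $\chi$ and $L$ and searches an exponentially large set. We do not know whether (4) can be attained in polynomial time when the last term of (3) dominates. All four theorems concern concentration, and make no claim about the coverage of credible sets.

## Part B: Proofs of the results

We use Gaussian concentration throughout. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. In particular, a centered Gaussian element $\xi$ of a Hilbert space with covariance $\Sigma$ satisfies
$$P(\|\xi\|>\sqrt{\operatorname{tr}\Sigma}+u)\le\exp\{-u^2/(2\|\Sigma\|)\}.\tag{5}$$

**Lemma 1.5** *For the Matérn kernel, and for the CSC kernel under (1), $\mathcal H=S^m[0,1]^d$ with equivalent norms.*

**Proof** A stationary kernel whose spectral density is bounded above and below by multiples of $(1+\|u\|^2)^{-m}$ has reproducing kernel Hilbert space $S^m(\mathbb R^d)$ (Wendland, 2004, Corollary 10.13). Restriction to the cube then gives the claim. The Matérn density $f_M$ has this order.

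The CSC density is $\int f_M(u-v)f_{tap}(v)\,dv$. On $\|v\|\ge\|u\|/2$ the second factor is at most $C(1+\|u\|^2)^{-m}$, and on the complement the first factor is. Both factors are integrable, which gives the upper bound. For the lower bound, integrate over a fixed ball that carries half the mass of $f_{tap}$. ∎

The next lemma is a sampling inequality of the kind found in Arcangéli et al. (2007). For a given subset, write $\|f\|_n^2=n^{-1}\sum_if(s_i)^2$.

**Lemma 1.6** *There is $C_0=C_0(d,\kappa,h_-)$ such that, for a $b$-regular subset and all $f\in\mathcal H$,*
$$\|f\|_2^2\le C_0(\|f\|_n^2+b^{2m}\|f\|_{\mathcal H}^2).$$
*If $\iota:\mathcal H\to L_2$ is the inclusion, the eigenvalues of $T=\iota^*\iota$ satisfy $\mu_i\le Ci^{-2m/d}$.*

**Proof** On a cube $Q$ of side $x$ there is a polynomial $p_Q$ of degree less than $m$ with
$$\sup_Q|f-p_Q|\le Cx^{m-d/2}|f|_{m,Q},\tag{6}$$
where $|f|_{m,Q}$ is the Sobolev–Slobodeckij seminorm. This is the Bramble–Hilbert lemma (Dupont and Scott, 1980) combined with Sobolev embedding and scaling. Over disjoint cubes, $\sum_Q|f|_{m,Q}^2\le C\|f\|_{\mathcal H}^2$. Hence $f$ lies within $L_2$ distance $Cb^m\|f\|_{\mathcal H}$ of $V(b)$, and the min–max principle gives the eigenvalue bound.

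Let $M$ be a large fixed power of two. If $Mb>1$, the first claim follows from $\|f\|_2\le C\|f\|_{\mathcal H}$. Otherwise, group the cells of side $b$ into cubes $Q$ of side $Mb$. In each cell $E$, choose the sampled location $x_E$ at which $|f|$ is smallest. By regularity, $b^d\sum_Ef(x_E)^2\le2\|f\|_n^2/h_-$.

The gradient of $p_Q$ on $Q$ is at most $C\sup_Q|p_Q|/(Mb)$. For large $M$ this implies $\sup_Q|p_Q|\le2\max_{E\subset Q}|p_Q(x_E)|$, and therefore
$$\sup_Q|f|\le2\max_{E\subset Q}|f(x_E)|+3\sup_Q|f-p_Q|.$$
Square, multiply by $(Mb)^d$, apply (6) and sum over $Q$. ∎

**Lemma 1.7** *Let $w_0\in H^\chi(L)$ with $\chi<m$. Let subset $k$ be $b$-regular, and let $b^{2m}\le\lambda\le(2b)^{2m}$. Put $\sigma^2=C_0+1$. There is a positive operator $R$ on $L_2$, with $\|R\|\le\sigma^2$ and $\operatorname{tr}R\le Cb^{-d}$, such that the following hold given the locations.*

1. *The covariance of $p_k^{\gamma,\lambda}$ is $R/(\gamma n)$.*
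2. *$\hat w_k^\lambda=\bar w+\xi$, where $\bar w$ is nonrandom with $\|\bar w-w_0\|_2\le Cb^\chi$, and $\xi$ is centered Gaussian with covariance at most $R/n$. This covariance does not depend on $w_0$.*

**Proof** Let $T_n$ be the operator on $\mathcal H$ with quadratic form $\|f\|_n^2$, and put $R=\iota(T_n+\lambda)^{-1}\iota^*$. Claim 1 is the formula for a Gaussian posterior covariance. Lemma 1.6 gives $T+\lambda\preceq\sigma^2(T_n+\lambda)$, so $R\preceq\sigma^2\iota(T+\lambda)^{-1}\iota^*$. Thus $\|R\|\le\sigma^2$. Since $2m>d$, we also have
$$\operatorname{tr}R\le\sigma^2\sum_i\frac{\mu_i}{\mu_i+\lambda}\le Cb^{-d}.$$

The contribution of the errors to $\hat w_k^\lambda$ is $\xi=(T_n+\lambda)^{-1}n^{-1}\sum_i\varepsilon_i\kappa(\cdot,s_i)$. Its covariance in $L_2$ is
$$n^{-1}\iota(T_n+\lambda)^{-1}T_n(T_n+\lambda)^{-1}\iota^*\preceq R/n .$$
The remainder $\bar w$ minimizes $\|w_0-f\|_n^2+\lambda\|f\|_{\mathcal H}^2$.

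Extend $w_0$ to a compactly supported Hölder function on $\mathbb R^d$. Its Littlewood–Paley block at frequency $2^i$ has supremum norm and $L_2$ norm at most $C2^{-i\chi}$, and hence $S^m$ norm at most $C2^{i(m-\chi)}$. The sum $f_b$ of the blocks with $2^i\le1/b$ therefore satisfies $\|f_b-w_0\|_\infty\le Cb^\chi$ and $\|f_b\|_{\mathcal H}\le Cb^{\chi-m}$.

Comparing $\bar w$ with $f_b$ in the minimization gives $\|\bar w-f_b\|_n^2+\lambda\|\bar w-f_b\|_{\mathcal H}^2\le Cb^{2\chi}$. Lemma 1.6 applied to $\bar w-f_b$ completes the proof. ∎

**Proof of Theorem 1.1** Choose a dyadic $b$ with $b^{2m}\le1/n<(2b)^{2m}$, and apply Lemma 1.7 with smoothness $\min(\nu,\chi)$. For a $b$-regular subset,
$$d_W(p_k,w_0)\le Cb^{\min(\nu,\chi)}+C(b^{-d}/n)^{1/2}+\|\xi\|_2\le C\epsilon_n+\|\xi\|_2 .$$
Since $b^d\asymp n^{-d/(2\nu+d)}$, the first claim follows from (2) and (5). Call its right-hand side $p$.

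Suppose a fraction $g\ge3/4$ of the subsets satisfy $d_W(p_k,w_0)\le\epsilon$, and let $p_1$ be one of them. Put $\Delta=\varrho(\pi^*,p_1)$. The difference $\varrho(\pi^*,p_k)-\varrho(p_1,p_k)$ is at least $\Delta-4\epsilon$ for these subsets and at least $-\Delta$ for the others. Minimality of $\pi^*$ gives $\Delta\le4g\epsilon/(2g-1)\le6\epsilon$, so $\varrho(\pi^*,\delta_{w_0})\le7\epsilon$. The event $g<3/4$ has probability at most $2^Kp^{K/4}$, which is at most $p^{K/8}$ for large $n$. ∎

**Proof of Theorem 1.2** Let $1/x=\lceil8n^{1/(2\chi+d)}\rceil$, and fix a smooth nonzero $\varphi$ supported in $(0,1)^d$ with $|\varphi|\le1$. In each grid cube of side $x$, place either zero or a translate of $c_0x^\chi\varphi(\cdot/x)$. For small $c_0$ the resulting functions lie in $H^\chi(L)$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) selects $M\ge2^{x^{-d}/8}$ of them, $f_1,\dots,f_M$, with pairwise distances at least $2cx^\chi$.

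Let $P_f$ be the law of one subset under the surface $f$. For small $c_0$,
$$E_0(dP_{f_i}/dP_0)^2\le\exp(nc_0^2x^{2\chi})\le M^{1/2}.$$
For each $k$, the events $E_{ik}=\{d_W(\tilde p_k,f_i)<cx^\chi\}$ are disjoint. Two applications of the Cauchy–Schwarz inequality give
$$\frac1M\sum_iP_{f_i}(E_{ik})\le M^{1/4}\Big\{\frac1M\sum_iP_0(E_{ik})\Big\}^{1/2}\le M^{-1/4}.\tag{7}$$
Hence $\sum_kP_{f_i}(E_{ik})\le KM^{-1/4}$ for some $i$. Take $w_0=f_i$, and note that $d_W(\pi,w_0)$ is linear in $\pi$. ∎

We now analyze the filter. The idea of using medians in logarithmically many directions and a filtered mean in the rest is due to Diakonikolas et al. (2018). The guarantee in Diakonikolas et al. (2023) has logarithmic factors in the sample size and assumes a small corrupted fraction. We need a bound without these restrictions that also allows bias in the honest points, so we give a full proof. Perturbations of this last kind are studied by Pittas and Pensia (2024).

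**Lemma 1.8** *Let $\alpha'=\alpha/2+1/4$. There are constants $A,C_1$, depending only on $\alpha$, with the following property. Let $G$ be a fixed set of indices with $K-|G|\le\min(\alpha',\rho)K$. For $k\in G$ let $X_k=\theta+e_k+Z_k$, where $\|e_k\|\le\rho$ and the $Z_k$ are independent $N(0,I_D)$. With probability at least $1-3e^{-\tau}$, whatever the other $X_k$ are, the output of the filter lies within $C_1\rho$ of $\theta$.*

**Proof** Constants in this proof depend only on $\alpha$. Recall that $\tau=K\rho^2\ge D\ge1$.

*Step 1: three events.* We claim that each of the following holds with probability at least $1-e^{-\tau}$. They hold simultaneously for all unit vectors $v$, all $U\subset G$ and all orthogonal projections $P$ of rank at most $\ell$:
$$\Big\|\sum_GZ_k\Big\|\le CK\rho,\qquad\Big|\Big(\sum_G\langle v,Z_k\rangle^2\Big)^{1/2}-\sqrt{|G|}\Big|\le C\rho\sqrt K,\tag{8}$$
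$$\sum_U\|PZ_k\|^2\le C\ell(\tau+|U|),\tag{9}$$
$$\#\{k\in G:\langle v,Z_k\rangle\ge x\}\le K\{1-\Phi(x)+C\rho\}\quad\text{for all }x.\tag{10}$$
Here $\Phi$ is the standard normal distribution function.

For an $i\times D$ standard Gaussian matrix $Z$, Gordon's inequalities state that $E\max_v\|Zv\|\le\sqrt i+\sqrt D$ and $E\min_v\|Zv\|\ge\sqrt i-\sqrt D$ (Davidson and Szarek, 2001). Together with Gaussian concentration they give (8).

For fixed $U$ of size $i\ge1$, the function $\sup_P(\sum_U\|PZ_k\|^2)^{1/2}$ is $1$-Lipschitz and has mean at most $\sqrt\ell(\sqrt i+\sqrt D)$. Apply concentration with $u^2=2\tau+4i\log(eK/i)$. There are at most $(eK/i)^i$ sets of size $i$, so the total failure probability is at most $e^{-\tau}\sum_{i\ge1}e^{-i}\le e^{-\tau}$. To obtain (9), it remains to check that $i\log(eK/i)\le3\ell(i+\tau)$. For $i\ge\tau$ this follows from $\log(e/\rho^2)\le3\ell$. For $i<\tau$ it follows because $x\log(eK/x)$ increases on $(0,K]$.

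Half-spaces have VC dimension $D+1$, so the expected uniform deviation of their counts is at most $C\sqrt{KD}$ (Vershynin, 2018, Theorem 8.3.23). The bounded differences inequality then gives (10). From now on we assume (8)–(10).

*Step 2: the medians.* We claim that, for some $x\le C\rho$, the count in (10) plus $K-|G|$ is less than $K/2$. If $\rho$ is below a small constant, this follows from (10) and $K-|G|\le\rho K$. Otherwise (8) bounds the count by $K(1+C\rho)^2/x^2$, which is less than $(1/2-\alpha')K$ when $x$ is a large multiple of $\rho$.

Applying the claim to $v$ and $-v$ gives $|\operatorname{med}_k\langle v,X_k\rangle-\langle v,\theta\rangle|\le C\rho$ for all $v$. The point $P\theta$ is a candidate in the minimization that defines $a$, and $\mathcal N$ is a $1/2$-net. Hence in every pass
$$\|a-P\theta\|\le C\rho.\tag{11}$$

*Step 3: little weight is removed from $G$.* In any pass, let $U=\{k\in G:z_k>0\}$. By (9) and (11),
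$$\sum_Gz_k\le C_2\{\ell\tau+(\ell+\rho^2)|U|\},$$
where $C_2$ does not depend on $A$. Set $A=2C_2$. Then $C_2(\ell+\rho^2)|U|\le\frac12\sum_Gz_k$, so $\sum_Gz_k\le A\ell K\rho^2$.

In a pass that does not stop, $G$ therefore bears a share of at most $\rho/\{4(1+\rho)\}\le\min(\rho,1)/4$ of the removed weight. The total weight outside $G$ is initially at most $\min(\rho,1/2)K$. Consequently, at all times,
$$\sum_G(1-\omega_k)\le\tfrac13\min(\rho,1)\min(\rho,\tfrac12)K\le\min(\tau,K/6).\tag{12}$$
In particular $W_G=\sum_G\omega_k\ge K/3$, and the filter ends by returning $a+(I-P)\mu$. If $D\le\ell$, then $P=I$ and (11) finishes the proof. Assume now that $D>\ell$, and consider the last pass.

*Step 4: an upper bound on the scatter.* Use (8) and (11) on $G$, and the threshold and the stopping rule outside $G$. This gives
$$\operatorname{tr}(PS)\le\sum_k\omega_k\|PX_k-a\|^2\le\ell K(1+C\rho)^2+\min(\rho,1)KA(\ell+\rho^2)+4A\ell K(\rho+\rho^2).$$
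The $\ell$-th eigenvalue of $S$ is thus at most $K\{1+C(\rho+\rho^2)\}$. Fix a unit vector $v$ with $Pv=0$. Put $x_k=\langle v,X_k-\theta\rangle$ and $\bar x=\langle v,\mu-\theta\rangle$. Then
$$\sum_k\omega_k(x_k-\bar x)^2\le K\{1+C(\rho+\rho^2)\}.\tag{13}$$

*Step 5: $G$ accounts for most of the scatter.* Let $\bar x_G$ be the weighted mean of the $x_k$ over $G$. By (8), (12) and the Cauchy–Schwarz inequality,
$$W_G|\bar x_G|\le CK\rho+\sqrt{\min(\tau,K)}\,\sqrt K(1+C\rho)\le CK\rho .$$
Hence $|\bar x_G|\le C\rho$.

Suppose $\rho\le1$. By (12), the sum $\sum_G(1-\omega_k)\langle v,Z_k\rangle^2$ is at most the sum of the $\lceil\tau\rceil$ largest values of $\langle v,Z_k\rangle^2$. By (9) this is at most $C\ell K\rho^2\le CK\rho$. By (8) and $|G|\ge(1-\rho)K$, we have $\sum_G\langle v,Z_k\rangle^2\ge K(1-C\rho)$. Also by (8), the cross terms with the $e_k$ total at most $CK\rho$ in absolute value. Therefore
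$$\sum_G\omega_k(x_k-\bar x_G)^2\ge K(1-C\rho).\tag{14}$$
For $\rho>1$, (14) is trivial.

The weighted mean minimizes the weighted sum of squares, so (14) also holds with $\bar x$ in place of $\bar x_G$. Subtracting it from (13) gives $\sum_{k\notin G}\omega_k(x_k-\bar x)^2\le CK(\rho+\rho^2)$. Finally, $W_G(\bar x-\bar x_G)=\sum_{k\notin G}\omega_k(x_k-\bar x)$, and the Cauchy–Schwarz inequality yields
$$(\bar x-\bar x_G)^2\le C\min(\rho,1)(\rho+\rho^2)\le C\rho^2 .$$
Since $v$ was arbitrary, $\|(I-P)(\mu-\theta)\|\le C\rho$. Together with (11), this proves the lemma. ∎

**Proof of Theorem 1.3** Let $r$ be the quantity in brackets in (3). We treat honest subsets with poorly spread locations as additional corrupted subsets.

*Step 1: there are few such subsets.* Put $\eta=\alpha'-\alpha$ and $\beta=\min(\eta,\sqrt n\,r)$. For a large constant $A'$, let $x$ be the smallest dyadic number with
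$$x^d\ge\min\{1,A'(\log(en)/n+t/N)\}.$$
Let $U$ be the set of honest $k$ with $b_k>x$. If $x=1$, then $U$ is empty. Otherwise, by (2), honest subsets belong to $U$ independently, each with probability at most $p=n\exp(-h_-nx^d/8)$.

Since $r\ge n^{-\chi/d}$, we have $1/\beta\le Cn^{\chi/d}$. So $ep/\beta\le\exp(-h_-nx^d/16)$ for large $A'$, and the Chernoff bound gives
$$P(|U|\ge\beta K)\le(ep/\beta)^{\beta K}\le\exp\{-h_-A'\beta(K+t)/16\}.$$
Now $\sqrt n\,r\ge\sqrt{t/K}$ and $K+t\ge2\sqrt{Kt}$, so $\beta(K+t)\ge\eta t$. The probability is therefore at most $e^{-t}/2$ for large $A'$.

Condition on honest locations for which $|U|<\beta K$. Let $G$ be the complement of $B\cup U$, which is now a fixed set.

*Step 2: all sufficiently high levels are accurate.* For a large constant $M\ge\sqrt{D_0}$, let $j_*$ be the first level with $r_j\ge Mr$. It exists for $N\ge C$, because $r\le C$ and $r_J\ge\sqrt N$. Since $r_0\le Mr$, we have $r_{j_*}\le2^{d/2}Mr$.

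Fix $j\ge j_*$. The filter at this level has $\rho=\sqrt n\,r_j\ge M\sqrt n\,r$, and $\dim V_j\le\tau_j$. Both $q/K$ and $\beta$ are at most $\sqrt n\,r$, so $K-|G|\le\min(\alpha',\rho)K$ when $M\ge2$.

Next, $2^{jd}=Nr_j^2/D_0\ge N^{d/(2\chi+d)}$, so $2^{-j\chi}\le r$. Also $b_0\le x$ and $x^\chi\le Cr$. Hence $b_{kj}^\chi\le Cr$ for $k\in G$. By Taylor's theorem, $\|\Pi_jw_0-w_0\|_2\le Cr$.

By Lemma 1.7 and the choice of $\zeta_{kj}$, for $k\in G$ we can write
$$X_{kj}=\frac{\sqrt n}\sigma\Pi_jw_0+e_k+Z_k,\qquad\|e_k\|\le C\sqrt n\,r,$$
with independent standard Gaussian $Z_k$. None of these constants depends on $M$, so for large $M$ we have $\|e_k\|\le\rho$. Lemma 1.8 now shows that, with probability at least $1-3e^{-\tau_j}$,
$$\|\tilde w_j-w_0\|_2\le\sigma C_1r_j+Cr\le\Lambda r_j.\tag{15}$$
The $\tau_j$ grow geometrically and $\tau_{j_*}\ge M^2t$. So (15) holds for all $j\ge j_*$ outside an event of probability at most $e^{-t}/2$.

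*Step 3: the selected level.* By (15), level $j_*$ passes the test in (iii). Hence $\hat\jmath\le j_*$ and $\|\tilde w_{\hat\jmath}-w_0\|_2\le3\Lambda r_{j_*}$. By Lemma 1.7, every honest subset has $\operatorname{tr}\Gamma_{kj}\le Cb_{kj}^{-d}/N\le Cr_j^2$ at every level. The honest subsets are a majority, so $\operatorname{tr}\Gamma\le Cr_{j_*}^2$. Thus
$$d_W(\pi^F,w_0)\le\|\tilde w_{\hat\jmath}-w_0\|_2+\sqrt{\operatorname{tr}\Gamma}\le Cr.\qquad∎$$

**Proof of Theorem 1.4, upper bound** We use clipped likelihood ratios (Huber, 1965) within the selection rule of Birgé (2006). The clipping level depends on both the $L_2$ distance and the supremum distance between the surfaces being compared. These two distances produce the two corruption terms in (4).

Put $\delta=N^{-\chi/(2\chi+d)}$. There is a $\delta$-net $\mathcal F\subset H^\chi(L)$ in the supremum norm with $\log|\mathcal F|\le C\delta^{-d/\chi}=CN\delta^2$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For $f,f'\in\mathcal F$, the logarithm of the ratio of the values at $f$ and $f'$ of the density of $p_k$ with respect to the prior is
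$$\mathcal L_k(f,f')=\sum_i(f-f')(s_{ki})\Big\{y_{ki}-\frac{(f+f')(s_{ki})}2\Big\}.$$
Let $\psi(u)=\max(-1,\min(u,1))$. Set $\mathcal T(f,f)=0$, and for $f\ne f'$ define
$$\mathcal T(f,f')=\sum_k\psi\left(\frac{\mathcal L_k(f,f')}{\sqrt n\|f-f'\|_2+\|f-f'\|_\infty}\right).$$
This is computed from the reported densities, so it is antisymmetric. Return the point mass at an $\hat f\in\mathcal F$ that minimizes $\max\{\|f-f'\|_2:\mathcal T(f',f)\ge0\}$ over $f$.

Choose $f_0\in\mathcal F$ so that $\Delta=w_0-f_0$ has $\|\Delta\|_\infty\le\delta$. For a large constant $M$, we show that every $f\in\mathcal F$ with $\|f-f_0\|_2>Mr^*$ satisfies
$$P[\mathcal T(f_0,f)\le0\text{ for some corruption}]\le\exp(-cN\|f-f_0\|_2^2),\tag{16}$$
with $c$ independent of $M$. A union bound then shows that, with probability at least $1-e^{-t}$, the criterion at $f_0$ is at most $Mr^*$. The same is then true at $\hat f$. One of $\mathcal T(f_0,\hat f)$ and $\mathcal T(\hat f,f_0)$ is nonnegative, so $\|\hat f-f_0\|_2\le Mr^*$, as required.

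To prove (16), put $g=f_0-f$, $a=n\int g^2h$ and $v=\sqrt n\|g\|_2+\|g\|_\infty$. Then $Ka\asymp N\|g\|_2^2$, $n\delta^2\le Ca/M^2$ and $v\le C(\sqrt a+1)$. Before corruption, the $\mathcal L_k(f_0,f)$ are independent copies of
$$\mathcal L=\sum_ig(s_i)\varepsilon_i+\frac Q2+Y,\qquad Q=\sum_ig(s_i)^2,\quad Y=\sum_ig(s_i)\Delta(s_i).$$
Let $a_0$ be a large constant, fixed before $M$.

*Case $a\ge a_0$.* Integrate out the errors, and use $|g\Delta|/2\le g^2/16+\Delta^2$ and $|g|\le2L$. For large $M$,
$$Ee^{-\mathcal L/2}\le e^{n\delta^2}\big(Ee^{-g(s)^2/16}\big)^n\le e^{-ca}.$$
Hence $P(\mathcal L<v)\le e^{v/2-ca}\le e^{-ca/2}$ for large $a_0$. If fewer than $(1/2-\alpha)K$ subsets have $\mathcal L_k<v$, then more than half of the votes equal $1$ after any corruption, and $\mathcal T(f_0,f)>0$. The complementary event has probability at most $2^K\exp\{-ca(1/2-\alpha)K/2\}$. For large $a_0$ this proves (16).

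*Case $a<a_0$.* Here $v\le C$. We have $EQ=a$ and $EQ^2\le a^2+a\|g\|_\infty^2\le Cav^2$. So $E[Q;\,Q\le C_3v^2]\ge a/2$ for a large constant $C_3$.

For $Z\sim N(0,1)$, the function $u\mapsto E\psi(u+zZ)$ is odd and nondecreasing. Its derivative $P(|u+zZ|<1)$ is at least $c$ for $0\le u\le1/2$ and $0\le z\le\sqrt{C_3}$. Apply this given the locations, with $u=Q/(2v)$ and $z=\sqrt Q/v$. On $\{Q\le C_3v^2\}$ we have $u\le C$, so the conditional mean of $\psi((\mathcal L-Y)/v)$ is at least $cQ/v$. Elsewhere it is nonnegative.

Moreover $EY^2\le n\delta^2a\le Ca^2/M^2$, and $\psi$ is $1$-Lipschitz. For large $M$ we conclude that
$$E\psi(\mathcal L/v)\ge ca/v,\qquad E\psi(\mathcal L/v)^2\le E\mathcal L^2/v^2\le Ca/v^2 .$$
By Bernstein's inequality and $v\le C$, the sum of the $K$ votes before corruption exceeds $cKa/(2v)$ with probability at least $1-e^{-c'Ka}$. Corruption changes this sum by at most $2q$. It therefore suffices to show that $qv\le CN\|g\|_2^2/M$.

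Taylor expansion on a cube of side $x\le1$, together with the equivalence of norms on polynomials, gives $\|g\|_\infty\le C(x^\chi+x^{-d/2}\|g\|_2)$. Optimizing over $x$ yields $\|g\|_\infty\le C\|g\|_2^{2\chi/(2\chi+d)}$. Since $\|g\|_2>Mr^*$,
$$\frac{qv}{N\|g\|_2^2}\le\frac{q/\sqrt{NK}}{\|g\|_2}+C\,\frac{q/N}{\|g\|_2^{(2\chi+2d)/(2\chi+d)}}\le\frac CM .$$
This proves (16). ∎

**Proof of Theorem 1.4, lower bound** It suffices to treat the terms of (4) separately.

For the first term, apply (7) to a single subset of size $N$. Under some surface, the error is at least $cN^{-\chi/(2\chi+d)}$ with probability at least $1-2^{-1/4}>e^{-3}$.

For the other terms we compare the zero surface with a surface $f$, using $d_W(\pi,0)+d_W(\pi,f)\ge\|f\|_2$. For the third term, take the constant $f=\min(L,1)\sqrt{t/N}$. The Kullback–Leibler divergence between the two laws of the full sample is at most $t/2$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Theorem 2.2), any test between them has an error probability of at least $e^{-t/2}/4$. This exceeds $e^{-t}$ for $t\ge3$.

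For the two remaining terms we apply the argument of Chen et al. (2018) to whole subsets. Let $q\ge1$ and $\beta=q/(4K)$. Suppose that the total variation distance between the subset laws $P_0$ and $P_f$ is at most $\beta$. The normalized maximum of their densities is then at least $1-\beta$ times each of them. So there are laws $Q_0,Q_f$ with
$$(1-\beta)P_0+\beta Q_0=(1-\beta)P_f+\beta Q_f .$$
Put each subset in $B$ independently with probability $\beta$, and replace its data by a draw from $Q_0$ or $Q_f$ according to the true surface. The observed data then have the same law under both surfaces. Under one of them, the error is at least $\|f\|_2/2$ with probability at least $1/2$. By Markov's inequality $P(|B|>q)\le1/4$. Hence for some fixed $B$ with $|B|\le q$ this error has probability at least $1/4>e^{-3}$, and $\epsilon^*\ge\|f\|_2/2$.

By Pinsker's inequality and subadditivity, the total variation distance is at most $C\min(\sqrt n\|f\|_2,\,n\|f\|_1)$. The constant $f=cq/\sqrt{NK}$ is therefore admissible for small $c$, which gives the second term.

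Finally, take $f=cx^\chi\varphi(\cdot/x)$ with $x=(q/N)^{1/(\chi+d)}$ and $\varphi$ as in the proof of Theorem 1.2. Then $n\|f\|_1\le cq/K$, so $f$ is admissible for small $c$. Its norm is
$$\|f\|_2\asymp x^{\chi+d/2}=(q/N)^{(2\chi+d)/(2\chi+2d)},$$
which gives the fourth term. ∎
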